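# The marginal Riesz gas near its edge: exact logarithmic corrections to the density and to the cost of a hard wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to its free edge the large-$N$ saddle-point description of a harmonically confined Riesz gas remains valid when the repulsion $|x_i-x_j|^{-k}$ is marginal. In one dimension, for $k=1$ and fixed temperature, we prove that it fails on every scale $N^{-\alpha}$ with $0<\alpha<1/2$, in units of the size of the gas. At this distance from a free edge, the density exceeds the saddle-point value by the factor $(1-2\alpha)^{-3/4}$. The free energy needed to push a hard wall this far into the gas exceeds the third-order law by the factor $(1-2\alpha)^{-1/2}$. The cost of pulling a particle this far out is multiplied by $(1-2\alpha)^{1/4}$. The outermost gap is of order $N^{-1/2}(\ln N)^{-3/8}$. We obtain asymptotic formulas down to this scale and throughout the window $|k-1|=O(1/\ln N)$, where they interpolate between the short-ranged and long-ranged regimes. The density formula is proved in every dimension $d$, for $|k-d|=O(1/\ln N)$, with the exponent $3/4$ replaced by $(d+2)/(2d+2)$.

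## 1. Introduction

Trapped particles with power-law repulsion describe ion crystals, dipolar gases and the spectra of random matrices (see [1] for a review). The standard model is the Riesz gas, whose energy for $k>0$ is

$$E_k=\sum_{i=1}^N\frac{|x_i|^2}{2}+\sum_{i<j}|x_i-x_j|^{-k}.\tag{1}$$

Configurations have weight $e^{-\beta E_k}$. For $k<0$ the sign of the interaction is reversed.

In one dimension, the large-$N$ density was computed by a saddle-point method in [2]. Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [3] extended the computation to a gas held to the left of a hard wall. Their short-ranged regime $k\ge1$ ends at the marginal value $k=1$, which is the Coulomb chain of trapped ions studied by Dubin [4]. There, in the variable $y=x/(N\ln N)^{1/3}$ and with the wall at $w$,

$$\rho^*(y)=\tfrac14\,(l^2-y^2),\qquad -l\le y\le \min(w,l),\tag{2}$$

where $l=l(w)$ is fixed by normalisation. Without the wall, $l=3^{1/3}$.

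The same authors used these profiles to compute the large deviations of the rightmost particle [5]. The results of [3, 5] give the following power laws near a free edge.

| | $-1<k<1$ | $k\ge1$ |
|---|---|---|
| Density at depth $r$ | $r^{(k+1)/2}$ | $r^{1/k}$ |
| Cost of a wall at depth $\delta$ | $\delta^{3}$ | $\delta^{2+1/k}$ |
| Cost of a particle at distance $\delta$ outside | $\delta^{(3-k)/2}$ | $\delta$ |

These laws are derived by taking $N\to\infty$ first. Applications to extreme value statistics need them at distances that shrink with $N$. For instance, the outermost gap is estimated in [5] as the depth within which the saddle-point density holds one particle. Since the two columns agree at $k=1$, one might expect the laws $r$, $\delta^3$ and $\delta$ to hold there down to that depth.

The aim of this paper is to show that no such improvement is possible, and to find the correct laws. At $k=1$ all three hold to relative error $o(1)$ only at distances $N^{-o(1)}$. At smaller distances, each is multiplied by a fractional power of a ratio of logarithms.

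The closest rigorous results concern other scales or other exponents. For $k=d$ in dimension $d$, Hardin and Saff [6] proved equidistribution of minimisers on compact sets and a separation bound of order $(N\ln N)^{-1/d}$. Hardin, Saff and Vlasiuk [7] obtained the macroscopic density in an external field. Boundary layers at fixed walls were analysed for $k>1$ by Hall, Hudson and van Meurs [8], who list a free boundary as a further challenge, and for integrable interactions by van Meurs [9]. Peilen and Serfaty [10] proved local laws for $d-2<k<d$. Fractional powers of logarithms also occur at a fixed boundary for the logarithmic Laplacian [11]. We know of no earlier derivation, rigorous or heuristic, of the free-edge exponents found here.

Section 2 states the results, Section 3 proves them and Section 4 concludes. Two basic lemmas are proved in the Appendix.

## 2. Summary of the results

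Fix $d\ge1$, $K\ge0$, $\beta\in(0,\infty]$ and $w\in(-\infty,\infty]$. The value $\beta=\infty$ refers to minimisers of the energy, and $w=\infty$ to the absence of a wall. The exponent $k$ may depend on $N$, subject to

$$|k-d|\le K/\ln N.\tag{3}$$

Define

$$\mathcal L(n)=\int_1^n s^{-k/d}\,ds,\qquad \Lambda=N^{k/d}\mathcal L(N),\qquad L_N=\Lambda^{1/(k+2)}.\tag{4}$$

For $k=d$ we have $\mathcal L(n)=\ln n$. The scaled positions $y_i=x_i/L_N$ are confined to $A=\{y\in\mathbb R^d:y^{(1)}\le w\}$. With $\omega_d$ the volume of the unit ball, the saddle-point density is

$$\rho^*(y)=\frac{(l^2-|y|^2)_+}{2\omega_d},\qquad \int_A\rho^*=1,\tag{5}$$

which reduces to (2) for $d=1$. We introduce an exponent and two lengths,

$$\vartheta=\frac{d+2}{2d+2},\qquad a=\big[N(\ln N)^{\vartheta}\big]^{-1/(d+1)},\qquad r_0=(\ln N)^{-1/2},\tag{6}$$

and two correction factors,

$$\Theta(r)=\frac{\mathcal L(N)}{\mathcal L\big((r/a)^{d+1}\big)},\qquad \Gamma(r)=r^{1-k/d}\,\Theta(r)^{\vartheta}.\tag{7}$$

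*The density at a free edge.* An *edge particle* is a particle on the boundary of the convex hull of the configuration, at distance at least $4r_0$ from the wall. We measure distances from such a particle, so a shift of the edge plays no role in the comparison with (5).

**Theorem 1.** *Assume (3). There are $c,C>0$ such that, for large $N$, the following holds with probability at least $1-e^{-N^c}$ (for every minimiser, if $\beta=\infty$). For every edge particle $p$:*

*(a) $|p|=l+O(r_0)$, and the distance from $p$ to its nearest neighbour lies between $ca$ and $Ca$.*

*(b) For $Ca\le r\le r_0$ and every convex set $D\subset B(p,r)$,*

$$\#\{i:y_i\in D\}=\frac{Nl}{\omega_d}\,\Gamma(r)\left[\int_D\Big(\frac{p\cdot(p-y)}{|p|}\Big)_+dy+O\Big(\frac{r^{d+1}}{\sqrt{\ln(r/a)}}\Big)\right].\tag{8}$$

Linearising (5) at its edge would give (8) with $\Gamma=1$. For $k=d$, however, $\Gamma(r)\to1$ if and only if $r=N^{-o(1)}$.

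For the ion chain, $d=k=1$, the outermost gap in the original units is of order $L_Na=N^{-1/6}(\ln N)^{-1/24}$. The profile (2) suggests $N^{-1/6}(\ln N)^{1/3}$, so even the sign of the logarithmic exponent changes.

*The cost of a wall.* In one dimension, the probability $\mathbb P(y_{\max}\le w')$ for the unconstrained gas is the ratio of the partition functions with and without a wall at $w'$.

**Theorem 2.** *Assume (3), with $d=1$, $\beta<\infty$ and $w=\infty$, so that $l=3^{1/3}$. Let $l_N$ be the median of $y_{\max}$. If $\delta=\delta_N$ satisfies $\delta/a\to\infty$ and $\delta\le(\ln N)^{-2}$, then*

$$-\ln\mathbb P(y_{\max}\le l_N-\delta)=(1+o(1))\,\beta NL_N^2\,\frac{l^2}{12}\,\delta^{4-k}\,\Theta(\delta)^{1/2},\tag{9}$$

$$-\ln\mathbb P(y_{\max}\ge l_N+\delta)=(1+o(1))\,\beta L_N^2\,l\,\delta\,\Theta(\delta)^{-1/4}.\tag{10}$$

For $k=1$, the saddle-point predictions correspond to $\Theta=1$. In fact $\Theta(N^{-\alpha})\to(1-2\alpha)^{-1}$, which gives the three factors in the abstract. In particular, no constant multiple of the cubic law bounds the cost of the wall uniformly in $N$ and $\delta$.

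*The crossover between the two regimes.* Let $d=1$, $k=1+\zeta/\ln N$ and $r=N^{-\alpha}$, with $\zeta\neq0$ and $0<\alpha<1/2$ fixed. Then

$$\Theta(r)\to\frac{1-e^{-\zeta}}{1-e^{-\zeta(1-2\alpha)}}.\tag{11}$$

As $\zeta\to-\infty$ this limit behaves as $r^{2(k-1)}$. The exponents in (8), (9) and (10) then become $(k+1)/2$, $3$ and $(3-k)/2$, which is the first column of the table. As $\zeta\to+\infty$ the limit tends to $1$. The exponents become $2-k$, $4-k$ and $1$, which is the second column to first order in $k-1$.

## 3. Derivation

Put $\epsilon=k-d$. Constants in $c$, $C$, $O(\cdot)$ and $\asymp$ depend only on $d,K,\beta,w$ unless stated otherwise. We use two consequences of (3) throughout.

- If $s$ lies between two fixed powers of $N$, then $s^\epsilon\asymp1$. In this range $\mathcal L(n)\asymp\ln n$ and $|\mathcal L(n)-\mathcal L(n')|\le C|\ln(n/n')|$.
- If $s$ lies between two fixed powers of $\ln N$, then $s^\epsilon=1+O(\ln\ln N/\ln N)$.

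In scaled variables $\beta E_k=bH$, where

$$H=\frac\Lambda2\sum_i|y_i|^2+\sum_{i<j}|y_i-y_j|^{-k},\qquad b=\beta L_N^{-k}.\tag{12}$$

Here $\Lambda\asymp N\ln N$, and $b=N^{-d/(d+2)+o(1)}$ if $\beta<\infty$.

The idea is to absorb all interactions of range greater than $r$ into a local chemical potential, and to follow this potential as $r$ decreases. Each change of scale alters it only slightly, but there are of order $\ln N$ scales and the changes accumulate. Induction on scales is familiar from local laws [10, 12]. Here it determines the leading constant.

### 3.1. The local chemical potential

Let

$$W(y)=\frac\Lambda2|y|^2+\sum_j|y-y_j|^{-k},\qquad W_i=\frac\Lambda2|y_i|^2+\sum_{j\ne i}|y_i-y_j|^{-k}.$$

Let $\lambda$ be the largest number for which $\{y\in A:W(y)<\lambda\}$ has volume at most $N^{-2}$. Put $\Delta=N^{d/(d+3/2)}$, and call a configuration *good* if $W_i\le\lambda+\Delta$ for all $i$.

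**Lemma 1.** *One always has $0\le\lambda\le C\Lambda$. Minimisers are good. For $\beta<\infty$, the configuration is good with probability at least $1-e^{-N^c}$.*

The proof is in Appendix A.1. Good configurations satisfy $|y_i|\le C$. We shall prove Theorem 1 for every good configuration.

Define a truncated kernel by $G_r(x)=|x|^{-k}$ for $|x|\ge r$, and

$$G_r(x)=r^{-k}\Big[1+\frac k2\Big(1-\frac{|x|^2}{r^2}\Big)\Big]\qquad\text{for } |x|\le r.$$

Its gradient is Lipschitz, and $|\nabla^mG_r(x)|\le C\max(r,|x|)^{-k-m}$ for $m=0,1,2$. The remainder $g_r(x)=|x|^{-k}-G_r(x)$ is nonnegative and vanishes for $|x|\ge r$. The local chemical potential is

$$\Phi_r(y)=\lambda-\frac\Lambda2|y|^2-\sum_jG_r(y-y_j).\tag{13}$$

A good configuration satisfies

$$\sum_{j\ne i}g_r(y_i-y_j)\le\Phi_r(y_i)+G_r(0)+\Delta,\qquad \sum_jg_r(y-y_j)\ge\Phi_r(y).\tag{14}$$

The first inequality holds for every $i$. The second holds on $A$ outside a set of volume at most $N^{-2}$.

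To a radius $r$ and an energy $\mu>0$ we associate

$$h=\mu^{-1/k},\qquad t=\ln\frac rh,\qquad S=S(h,r)=\int_{h<|x|<r}\frac{dx}{|x|^k}=\omega_dh^{-\epsilon}\mathcal L(e^{dt}).\tag{15}$$

In all our applications $t\le C\ln N$, so that $S\asymp t$ and $|\epsilon|\le C/t$. The next lemma is a local equation of state.

**Lemma 2.** *Consider a good configuration. Suppose that $r\le1$, $h\ge N^{-2/d}$, $\Delta\le\mu/t$, and $\Phi_r\le C_0\mu$ on $B(p,4r)$. If $t$ is large enough, the number $n_Q$ of particles in a cube $Q$ of side $r/t$ satisfies*

$$\inf_Q(\Phi_r)_+-C\mu\frac{\ln t}{t}\ \le\ \frac{S\,n_Q}{|Q|}\ \le\ \sup_Q(\Phi_r)_++C\mu\frac{\ln t}{t}.\tag{16}$$

*The upper bound holds if $Q\subset B(p,4r)$. The lower bound holds if $Q\subset A$ and $Q$ meets $B(p,2r)$. The constants may depend on $C_0$.*

Appendix A.2 proves this lemma, together with the following crude bound for good configurations:

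$$\#\{i:y_i\in B(y,s)\}\le CNs^d\qquad(y\in\mathbb R^d,\ s\ge r_0).\tag{17}$$

### 3.2. The macroscopic scale

Summing over dyadic shells with (17), we get

$$\Phi_{r_0}(y)=\lambda-\tfrac12\Lambda|y|^2+O(N\ln\ln N),\qquad \nabla\Phi_{r_0}(y)=-\Lambda y+O(\Lambda r_0),\qquad |\nabla^2\Phi_{r_0}|\le C\Lambda.\tag{18}$$

Apply Lemma 2 with $r=r_0$ and $\mu=\Lambda$. Since $S(N^{-1/d},1)=\omega_d\Lambda/N$, we have $S=(1+O(r_0))\,\omega_d\Lambda/N$. Tile $A$ by cubes and sum (16) over those that meet a large fixed ball. This gives

$$1=\frac1{\omega_d}\int_A\Big(\frac\lambda\Lambda-\frac{|y|^2}2\Big)_+dy+O(r_0),$$

and therefore $\lambda/\Lambda=l^2/2+O(r_0)$.

Let $p$ be an edge particle. Goodness gives $|p|\le l+O(r_0)$. There is an open half-space, with $p$ on its boundary, that contains no particle. Applying the lower bound in (16) to a cube in this half-space next to $p$ gives $|p|\ge l-O(r_0)$. Thus

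$$|p|=l+O(r_0),\qquad \nabla\Phi_{r_0}(p)=-\Lambda l\Big[\frac p{|p|}+O(r_0)\Big].\tag{19}$$

### 3.3. From one scale to the next

We treat two situations together. Fix a point $p$ and a radius $s_0\le1$ with $B(p,4s_0)\subset A$, and let $s_j=4^{-j}s_0$.

- *Interior case, $\nu=0$.* Put $\kappa_j=\Phi_{s_j}(p)$ and $P_j(y)=\kappa_j$.
- *Edge case, $\nu=1$.* Here $p$ is an edge particle. Put $\kappa_j=|\nabla\Phi_{s_j}(p)|$ and $P_j(y)=\nabla\Phi_{s_j}(p)\cdot(y-p)$.

In both cases let $\mu_j=\kappa_js_j^\nu$, and define $h_j,t_j,S_j$ from $(s_j,\mu_j)$ by (15). The relative size of the Taylor remainder is

$$R_j=\frac{s_j^{\nu+1}}{\mu_j}\sup_{B(p,4s_j)}|\nabla^{\nu+1}\Phi_{s_j}|.$$

**Lemma 3.** *Consider a good configuration with $R_0\le C_1t_0^{-1/2}$ and $C_1^{-1}N^{(d+\nu)/(d+1)}\le\kappa_0\le C_1\Lambda$. There is a constant $t_*$ such that the following statements hold until $t_j$ first falls below $t_*$. All constants may depend on $C_1$.*

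*First, $R_j\le C_1t_j^{-1/2}$, $\ 1\le t_j-t_{j+1}\le C$, and*

$$\Phi_{s_j}=P_j+O(\mu_jt_j^{-1/2})\quad\text{on }B(p,4s_j).\tag{20}$$

*Second, Lemma 2 applies to $(s_j,\mu_j)$, and each cube $Q$ of side $s_j/t_j$ meeting $B(p,2s_j)$ satisfies*

$$n_Q=\frac1{S_j}\int_Q\big[(P_j)_++O(\mu_jt_j^{-1/2})\big]dy.\tag{21}$$

*Third,*

$$\frac{\kappa_j}{\kappa_0}=\left[\frac{\mathcal L(e^{dt_j})}{\mathcal L(e^{dt_0})}\right]^{q_\nu}\big(1+O(t_j^{-1/2})\big),\qquad q_\nu=\frac d{(1+\nu)(d+\nu)}.\tag{22}$$

*In the edge case, the directions of $\nabla\Phi_{s_j}(p)$ and $\nabla\Phi_{s_0}(p)$ differ by $O(t_j^{-1/2})$.*

*Proof.* We use induction on $j$. Assume that $R_j\le C_1t_j^{-1/2}$, and that all earlier steps satisfied $\kappa_{i+1}/\kappa_i=1+O(1/t_i)$ and $t_i-t_{i+1}\ge1$. Then $\kappa_j/\kappa_0$ lies between two fixed powers of $\ln N$. We drop the index $j$.

Since $s\ge h$, we have $\mu^{1+\nu/k}\ge\kappa$. Hence

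$$N^{d/(d+1)-o(1)}\le\mu\le N^{1+o(1)}.$$

This gives the conditions on $h$ and $\Delta$ in Lemma 2.

*The shape of $\Phi_s$.* For $\nu=0$, (20) follows directly from the bound on $R_j$. For $\nu=1$, we must also bound $\varphi=\Phi_s(p)$. The first inequality in (14) gives

$$\varphi\ge-G_s(0)-\Delta\ge-C\mu/t.$$

If $\varphi>0$, then $\Phi_s\le C(\mu+\varphi)$ on $B(p,4s)$, and $\varphi\le\lambda\le C\Lambda$. So Lemma 2 applies with the energy $\mu+\varphi$. Choose one of its cubes in the empty half-space, within distance $Cs/t$ of $p$. On this cube $\Phi_s\ge\varphi-C\mu/t$, so (16) gives

$$\varphi-C\mu/t\le C(\mu+\varphi)\,t^{-1}\ln t.$$

Thus $|\varphi|\le C\mu t^{-1/2}$, which proves (20). Lemma 2 now gives (21).

*The change of $\kappa$.* Differentiating (13) with respect to the radius gives

$$r\,\partial_r\Phi_r(y)=\frac{k(k+2)}{2}\,r^{-k}\sum_i\Big(1-\frac{|y-y_i|^2}{r^2}\Big)_+.\tag{23}$$

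The gradient of the right side at $p$ is $k(k+2)r^{-k-2}\sum_{|y_i-p|<r}(y_i-p)$.

For $s/4\le r\le s$, we evaluate these sums at $p$ using (21). The cubes meeting the sphere $\partial B(p,r)$ occupy a fraction $O(1/t)$ of the ball. The integrals needed are

$$\int_{|x|<r}\Big(1-\frac{|x|^2}{r^2}\Big)dx=\frac{2\omega_dr^d}{d+2},\qquad \int_{|x|<r}x\,(e\cdot x)_+\,dx=\frac{\omega_dr^{d+2}}{2(d+2)}\,e.$$

Integrating over $dr/r$, we obtain

$$\nabla^\nu\Phi_s(p)-\nabla^\nu\Phi_{s/4}(p)=\frac{\ln4}{1+\nu}\,\frac{d\,\omega_ds^{-\epsilon}}{S}\,\nabla^\nu\Phi_s(p)+O(\kappa t^{-3/2}).\tag{24}$$

The factor $1/2$ in the edge case arises because only half of the ball is occupied. It follows that

$$\frac{\kappa_{j+1}}{\kappa_j}=1+O(1/t),\qquad t_j-t_{j+1}=\frac{d+\nu}{d}\ln4+O(1/t).$$

By (15), $d\,\omega_ds^{-\epsilon}/S$ is the derivative of $\ln\mathcal L(e^{dt})$ with respect to $t$. Hence (24) implies

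$$\ln\frac{\kappa_j}{\kappa_{j+1}}=q_\nu\ln\frac{\mathcal L(e^{dt_j})}{\mathcal L(e^{dt_{j+1}})}+O(t_j^{-3/2}).$$

For $\nu=1$, (24) also shows that the direction of the gradient changes by $O(t_j^{-3/2})$. Since the $t_i$ decrease by at least $1$ per step, the errors from the steps before $j$ sum to $O(t_j^{-1/2})$. This proves (22) and the statement about directions.

*The remainder.* On $B(p,s)$, the difference $\Phi_{s/4}-\Phi_s$ involves only particles in $B(p,2s)$. By (21) there are at most $C\mu s^d/t$ of them. The derivatives of order $\nu+1$ of this difference are therefore bounded by $C\mu s^{-\nu-1}/t$, and

$$R_{j+1}\le\tfrac14(1+C/t)(R_j+C/t).$$

For $t_*$ large this is at most $C_1t_j^{-1/2}\le C_1t_{j+1}^{-1/2}$, which closes the induction. ∎

### 3.4. The free edge: proof of Theorem 1

By (18) and (19), Lemma 3 applies to an edge particle with $\nu=1$ and $s_0=r_0$. Here $dt_0=\ln N+O(\ln\ln N)$ and $q_1=1-\vartheta$. Write $r=s_j$ and drop the index.

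Equation (22) gives $\kappa\asymp a^{-(d+1)}t^{1-\vartheta}$. Since $e^{kt}=\kappa r^{k+1}$, we get

$$e^{dt}\asymp t^{1-\vartheta}(r/a)^{d+1}.$$

Therefore $t\asymp\ln(r/a)$ for $r\ge Ca$, and the iteration stops at a radius of order $a$. Also, $\mathcal L(e^{dt})$ differs from $\mathcal L((r/a)^{d+1})$ by $O(\ln t)$. So (22) becomes

$$\kappa=\Lambda l\,\Theta(r)^{\vartheta-1}\big(1+O(t^{-1/2})\big).\tag{25}$$

Next, $Nh^dr$ lies between two fixed powers of $\ln N$. Using (15), we find

$$\frac\kappa S=\frac{Nl}{\omega_d}\,(Nh^d)^{\epsilon/d}\,\Theta(r)^\vartheta\big(1+O(t^{-1/2})\big)=\frac{Nl}{\omega_d}\,\Gamma(r)\big(1+O(t^{-1/2})\big).\tag{26}$$

The direction of the gradient is $-p/|p|+O(t^{-1/2})$. The cubes meeting the boundary of a convex set $D\subset B(p,r)$ have total volume $O(r^d/t)$. Summing (21) therefore proves (8) for $r=s_j$. Between consecutive radii $\Gamma$ changes by a factor $1+O(1/t)$, so (b) follows.

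For (a), formula (8) shows that $B(p,Ca)$ contains at least two particles if $C$ is large. Conversely, use (14) and (20) at the last radius $r\asymp a$ of the iteration. They give $|p-y_i|^{-k}\le Ca^{-k}$ for every other particle $y_i$. The estimate for $|p|$ is (19). ∎

### 3.5. One dimension: gaps and convexity

From now on the assumptions of Theorem 2 hold. We order the particles as $y_1>\dots>y_N$. Let $z_i=y_1-y_i$ be the depth of particle $i$, and put $z_{ij}=|z_j-z_i|$. With $\tau(z)=\ln(z/a)$, define

$$\varrho(z)=\tfrac12Nl\,z\,\Gamma(z)\asymp\frac{z}{a^2\,\tau(z)^{3/4}},\qquad \bar\kappa(z)=\Lambda l\,\Theta(z)^{-1/4}\asymp\frac{\tau(z)^{1/4}}{a^2}.\tag{27}$$

By Theorem 1, $\varrho(z)$ is the number density at depth $z$, averaged over lengths comparable to $z$. We also need it on shorter lengths.

**Lemma 4.** *In a good configuration, let $Ca\le z\le r_0$ and $C/\varrho(z)\le s\le z/\tau(z)$. The number of particles with depth in $(z,z+s]$ is*

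$$\varrho(z)s\,\big[1+O\big((\ln(\varrho(z)s))^{-1/2}\big)\big].$$

*Proof.* Let $r$ be the radius of the edge iteration with $r/4<z\le r$, and let $\kappa,\mu,t,S$ be its parameters. Put $p'=y_1-z$ and $s_0=r/\sqrt t$.

By (16), the density on intervals of length $r/t$ in $B(y_1,4r)$ is at most $C\mu/t$. Hence, on $B(p',4s_0)$,

$$|\Phi_{s_0}-\Phi_r|\le C\mu\frac{\ln t}t,\qquad |\Phi_{s_0}'-\Phi_r'|\le\frac{C\mu}{ts_0},\qquad |\Phi_r'|\le C\kappa.$$

Together with (20), this gives $\Phi_{s_0}(p')=\kappa z(1+O(t^{-1/2}))$, which is at least $cN^{1/2}$. So the interior case of Lemma 3 applies at $p'$, with $R_0\le Ct^{-1/2}$ and $t_0=t+O(\ln t)$. By (26), its initial density is $\mu_0/S_0=\varrho(z)(1+O(t^{-1/2}))$.

Since $q_0=1$, equations (15) and (22) give $\mu_j/S_j=\varrho(z)(1+O(t_j^{-1/2}))$ at every step. Moreover $\varrho(z)s_j\asymp e^{t_j}/t_j$, so the iteration continues until $\varrho(z)s_j\le C$. Summing (21) at the step with $s_j/4<s\le s_j$ proves the lemma. ∎

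For $Ca\le z_i\le r_0$, Lemma 4 implies

$$z_{i,i+1}\le\frac C{\varrho(z_i)},\qquad z_{i,i+m}=(1+o(1))\frac m{\varrho(z_i)}.\tag{28}$$

The second relation holds uniformly when $m\to\infty$ and $m\le\varrho(z_i)z_i/(2\tau(z_i))$.

We now use the convexity of $H$ on the set of ordered configurations. For two such configurations $Y,Y'$, put $u_i=y_i-y_i'$. The compression of the pair $i<j$ is $s_{ij}=(u_i-u_j)/z_{ij}$, which is less than $1$. With $J_k(s)=(1-s)^{-k}-1-ks$, we have

$$\mathcal D(Y'|Y):=H(Y')-H(Y)-\nabla H(Y)\cdot(Y'-Y)=\frac\Lambda2\sum_iu_i^2+\sum_{i<j}z_{ij}^{-k}J_k(s_{ij}).\tag{29}$$

For $0<\chi<1$, define

$$I_\chi(Y,Y')=(1-\chi)\frac\Lambda2\sum_iu_i^2+\sum_{i<j}z_{ij}^{-k}\Big[J_k(s_{ij})-\frac{J_k(\chi s_{ij})}\chi\Big].$$

Every term is nonnegative, and

$$\chi I_\chi(Y,Y')=(1-\chi)H(Y)+\chi H(Y')-H\big((1-\chi)Y+\chi Y'\big).$$

The Prékopa–Leindler inequality [13] states the following. If nonnegative measurable functions satisfy $F((1-\chi)Y+\chi Y')\ge f(Y)^{1-\chi}g(Y')^\chi$ for all $Y,Y'$, then $\int F\ge(\int f)^{1-\chi}(\int g)^\chi$. As in Maurey's approach to concentration [14], we take for $f$ and $g$ the restrictions of $e^{-bH}$ to two sets $\mathcal A,\mathcal B$ of ordered configurations. If $\mathbb P(\mathcal A)\ge1/3$, this yields

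$$-\ln\mathbb P(\mathcal B)\ge b\inf_{Y\in\mathcal A,\,Y'\in\mathcal B}I_\chi(Y,Y')-\frac{\ln3}\chi.\tag{30}$$

### 3.6. Pushing the wall in: proof of (9)

Put $\varrho_0=\varrho(\delta)$, $n=\varrho_0\delta$ and $\xi_i=z_i/\delta$. Then $n\to\infty$. By (8), $n^{-1}$ times the counting measure of the $\xi_i$ converges to $\xi\,d\xi$ on bounded intervals, uniformly over good configurations. The relevant energy is

$$\mathcal E=\varrho_0^{k+1}\delta\,\mathcal L(n)=(1+o(1))\,\frac{l^2}4N\Lambda\,\delta^{4-k}\,\Theta(\delta)^{1/2}.\tag{31}$$

Since $b\Lambda=\beta L_N^2$, we must show that $\mathcal B=\{y_1\le l_N-\delta\}$ has probability $\exp[-(\frac13+o(1))b\mathcal E]$. Note that $b\mathcal E/n\ge N^{1/6-o(1)}$.

The constant $1/3$ comes from an elementary variational problem. Let $\phi(\xi)=(\sqrt{1+\xi^2}-\xi)^2$. The arithmetic–geometric mean inequality and the substitution $\xi=\sinh x$ give

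$$\xi^2J_1(s)\ge s-\phi(\xi)\quad(s<1),\qquad \int_0^\infty\phi\,d\xi=\frac23.\tag{32}$$

Equality holds at $s_*(\xi)=1-\xi/\sqrt{1+\xi^2}$. This function satisfies $\int_0^\infty s_*\,d\xi=1$, and therefore $\int_0^\infty\xi^2J_1(s_*)\,d\xi=1/3$.

**Lower bound on the cost.** Let $\mathcal A$ be the set of good configurations with $y_1\ge l_N$. For $Y\in\mathcal A$ and $Y'\in\mathcal B$ we have $u_i\ge\delta-z_i$.

The Taylor coefficients of $J_k$ are nonnegative, so $J_k(\chi s)\le\chi^2J_k(s)$ for $s\ge0$. Hence $I_\chi\ge(1-\chi)\mathcal D_+$, where

$$\mathcal D_+=\frac\Lambda2\sum_iu_i^2+\sum_{m\ge1}D_m,\qquad D_m=\sum_iz_{i,i+m}^{-k}\,J_k\big((s_{i,i+m})_+\big).$$

We claim that $\mathcal D_+\ge(\frac13-o(1))\mathcal E$. We may assume $\mathcal D_+\le\mathcal E$. Fix a large $M$. We shall show that, uniformly for $n^{1/M}\le m\le n^{1-1/M}$,

$$D_m\ge m^{-k}\varrho_0^{k+1}\delta\,\big(\tfrac13-CM^{-1/4}-o(1)\big).\tag{33}$$

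In doing so we may also assume $D_m\le m^{-k}\varrho_0^{k+1}\delta$.

There are of order $Nr_0^2\gg m$ particles with depth in $[r_0/4,r_0/2]$. Among them is a block $i_*+1,\dots,i_*+m$ on which the mean of $u_i^2$ is at most

$$\frac{C\mathcal E}{\Lambda Nr_0^2}\le C\delta^3(\ln N)^{3/2}=o(\delta^2).$$

Also $z_m=o(\delta)$. Telescoping gives

$$\sum_{i\le i_*}(u_i-u_{i+m})=\sum_{i=1}^mu_i-\sum_{i=i_*+1}^{i_*+m}u_i\ge(1-o(1))\,m\delta.\tag{34}$$

We split the left side into three ranges.

*Range $\xi_i<1/M$.* Since $u_i-u_{i+m}<z_{i,i+m}$, these terms sum to at most $2m\delta/M$.

*Range $\xi_i>M$.* By (27), $\varrho(z)\ge c\varrho_0(z/\delta)^{3/4}$ for $\delta\le z\le r_0$. Convexity and the first bound in (28) give

$$\sum_{i\le i_*,\ \xi_i>M}z_{i,i+m}^{k+2}\le m^{k+2}\sum_{M\delta<z_j\le r_0/2}z_{j,j+1}^{k+2}\le Cm^{k+2}\varrho_0^{-k-1}\delta\,M^{-1/2}.$$

We have $J_k(s)\ge cs^2$ for $s\ge0$. By Cauchy–Schwarz and the assumed bound on $D_m$, this range contributes at most $Cm\delta M^{-1/4}$ to (34).

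*Range $1/M\le\xi_i\le M$.* This range must therefore contribute at least $m\delta(1-CM^{-1/4}-o(1))$. In it, (28) gives $z_{i,i+m}=(1+o(1))\,m/(\varrho_0\xi_i)$.

The minimiser of $\xi^2J_k(s)-s$ over $[0,1)$ stays away from $1$ for $\xi\ge1/M$. Since $k\to1$, (32) implies $\xi^2J_k(s_+)\ge s-\phi(\xi)-o(1)$, uniformly for $s<1$ and $\xi\in[1/M,M]$. Summing over this range only,

$$D_m\ge(1-o(1))\Big(\frac{\varrho_0}m\Big)^{k+1}\sum_i\Big[u_i-u_{i+m}-z_{i,i+m}\big(\phi(\xi_i)+o(1)\big)\Big].$$

For each residue class of $i$ modulo $m$, the terms containing $\phi$ form a Riemann sum of mesh $o(1)$. Their total is at most $m\delta(\frac23+o(1))$. This proves (33).

The sum of $m^{-k}$ over our range of $m$ is $(1-O(1/M)-o(1))\mathcal L(n)$. Letting $N\to\infty$ and then $M\to\infty$ proves the claim. Inequality (30), with $\chi$ fixed and arbitrarily small, now gives $-\ln\mathbb P(\mathcal B)\ge(\frac13-o(1))b\mathcal E$.

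**Upper bound on the cost.** Fix $\eta>0$. By truncating, smoothing and slightly dilating $s_*$, we obtain a smooth function $U$ on $[0,\infty)$, with bounded support, such that

$$U(0)=1,\qquad -1<U'\le0,\qquad \int_0^\infty\xi^2J_1(-U')\,d\xi\le\tfrac13+\eta.$$

In the rest of this subsection, constants may depend on $U$.

For fixed $\chi\in[-1,1]$, let $T_\chi$ be the map $y_i\mapsto y_i-\chi\delta\,U(\xi_i)$. In the coordinates $(y_1,z_2,\dots,z_N)$, it translates $y_1$ and applies the same increasing function to each $z_i$. It is therefore injective and preserves the ordering. On good configurations its Jacobian is

$$\prod_{i\ge2}\big(1+\chi U'(\xi_i)\big)=e^{O(n)}=e^{o(b\mathcal E)}.$$

We claim that, uniformly over good $Y$,

$$\mathcal D(T_\chi Y|Y)\le\mathcal E\Big[\int_0^\infty\xi^2J_1(-\chi U')\,d\xi+o(1)\Big].\tag{35}$$

Only $O(n)$ particles move, and $\mathcal E\asymp n\varrho_0\ln n$ with $\varrho_0\ge cN\delta$. So the trap term in (29) is $O(\Lambda n\delta^2)=o(\mathcal E)$. To treat the pairs, fix a small $\eta_1>0$.

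A pair with $z_{ij}>\eta_1\delta$ contributes at most $C\delta^2z_{ij}^{-k-2}$, and contributes nothing unless one of its particles moves. For $\delta\le r\le r_0$, at most $Cn(r/\delta)^2$ particles have depth below $r$. Summing over dyadic depths, these pairs contribute at most

$$C_{\eta_1}\,n\,\big(\varrho_0+N\delta^2r_0^{-3}\big)=o(\mathcal E).$$

For the pairs with $z_{ij}\le\eta_1\delta$, use (14), (20) and (26) at a radius of order $\delta$. At such a radius, (15) gives $S=(2+o(1))\varrho_0^{\epsilon}\mathcal L(n)$, and replacing $g_r$ by $|x|^{-k}$ in the sum costs $O(\mu/t)$. For bounded $\xi_i$ we obtain

$$\sum_{j\ne i,\ z_{ij}\le\eta_1\delta}z_{ij}^{-k}\le2\varrho_0^k\,\mathcal L(n)\,(\xi_i+o(1)).$$

The compression of such a pair is $-\chi U'(\xi_i)+O(\eta_1)$. Sum over $i$, divide by two, and use the limiting measure $\xi\,d\xi$. This gives (35) with an additional error $O(\eta_1)\mathcal E$. Since $\eta_1$ is arbitrary, (35) follows.

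It remains to control the linear term in

$$H(T_\chi Y)=H(Y)+\chi X(Y)+\mathcal D(T_\chi Y|Y),\qquad X=-\delta\sum_iU(\xi_i)\,\partial_iH.$$

Let $\mathcal A'$ be the set of good configurations with $X>\eta\mathcal E$. For small fixed $\chi>0$, a change of variables and (35) give

$$1\ge\mathbb P(T_{-\chi}\mathcal A')\ge\mathbb P(\mathcal A')\exp\big[b\mathcal E(\chi\eta-C\chi^2-o(1))\big].$$

Hence $\mathbb P(\mathcal A')\to0$. The good configurations with $y_1\le l_N$ and $X\le\eta\mathcal E$ therefore have probability at least $1/3$, and $T_1$ maps them into $\mathcal B$. Consequently

$$\mathbb P(\mathcal B)\ge\tfrac13\exp\big[-b\mathcal E(\tfrac13+2\eta+o(1))\big].$$

Since $\eta$ is arbitrary, (9) is proved. ∎

### 3.7. Pulling a particle out: proof of (10)

Let $\mathcal B=\{y_1\ge l_N+\delta\}$ and $\mathcal E_+=\bar\kappa(\delta)\delta$. We must show that $-\ln\mathbb P(\mathcal B)=(1+o(1))b\mathcal E_+$.

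**Upper bound on the cost.** In a good configuration with $y_1\ge l_N$, move $y_1$ to $y_1+\delta$. Let $r\in[\delta,4\delta)$ be a radius of the edge iteration. We have

$$W_1\ge\lambda-\Phi_r(y_1)-G_r(0),\qquad W(y_1+\delta)\le\lambda-\Phi_r(y_1+\delta)+C\mu/t.$$

The second bound holds because $O(\mu r/t)$ particles lie within distance $r$ of $y_1+\delta$, and all of them are at distance at least $\delta$. By (20) and (25), the energy rises by at most $(1+o(1))\mathcal E_+$. The move preserves volume, so $\mathbb P(\mathcal B)\ge\frac13e^{-(1+o(1))b\mathcal E_+}$.

**Lower bound on the cost.** We apply (30) with $\mathcal A$ the set of good configurations with $y_1\le l_N$, and with $\chi=a/\delta$. Since $b/a\to\infty$, we have $1/\chi=o(b\mathcal E_+)$. It suffices to prove $I_\chi\ge(1-o(1))\mathcal E_+$, and we may assume $I_\chi\le\mathcal E_+$.

Let $v_i=y_i'-y_i$, so that $v_1\ge\delta$. The pair $i<j$ is stretched by $v_i-v_j$. Fix a small $\eta>0$ and put $r'=a(\delta/a)^\eta$.

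For $x\ge0$ we have $J_k(-x)\asymp\min(x,x^2)$ and $J_k(-x)\ge kx-1$. By convexity, $J_k(-x)-J_k(-\chi x)/\chi$ increases with $x$. For $x\le\delta/r'$ it equals $(1-o(1))J_k(-x)$, because $\chi$ and $\chi x$ tend to zero. So a pair with $z_{ij}\ge r'$ that is stretched by at least $\sigma$, where $0\le\sigma\le\delta$, contributes to $I_\chi$ at least

$$(1-o(1))\,z_{ij}^{-k}J_k(-\sigma/z_{ij}).\tag{36}$$

We first show that every particle with $z_j>r'$ has $y_j'\le y_1+\eta\delta$. Suppose not. The ordering then forces $v_i\ge\eta\delta$ for all $z_i\le r'$.

For each $q\ge0$ with $r_q'=4^qr'\le r_0$, consider the group of particles with depth in $(r_q'/2,r_q']$. It has of order $(r_q'/a)^2\tau(r_q')^{-3/4}$ members. Let $m_q$ be a median of $v$ on this group, so that $m_0\ge\eta\delta$. For the last group, the trap term of $I_\chi$ gives

$$m_q^2\le\frac{C\mathcal E_+}{\Lambda Nr_0^2}\le\frac{C\delta\ln N}N=o(\delta^2).$$

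Hence there is a $q$ for which, with $s=r_q'$,

$$m_q-m_{q+1}\ge\sigma:=c\eta\delta\,(r'/s)^{1/4}.$$

At least a quarter of the pairs joining groups $q$ and $q+1$ are stretched by $\sigma$ or more, and their lengths lie in $[s,4s]$. By (36),

$$I_\chi\ge\frac{c\,\min(s^2\sigma,\ s\sigma^2)}{a^4\,\tau(s)^{3/2}}\ge c_\eta\frac\delta{a^2}\Big(\frac{r'}a\Big)^{3/2}.$$

This is much larger than $\mathcal E_+\asymp\delta a^{-2}\tau(\delta)^{1/4}$, which is a contradiction.

It follows that each pair $(1,j)$ with $r'<z_j\le\eta\delta$ is stretched by at least $(1-2\eta)\delta$. By (36),

$$I_\chi\ge(1-C\eta-o(1))\,\delta\sum_{r'<z_j\le\eta\delta}k\,z_j^{-k-1}.$$

To evaluate the sum, let $r_-$ and $r_+$ be the smallest and largest radii of the edge iteration in $[r',\eta\delta]$, with slopes $\kappa_-$ and $\kappa_+$. From (13),

$$\kappa_+-\kappa_-=k\sum_jz_j\big[\max(z_j,r_-)^{-k-2}-\max(z_j,r_+)^{-k-2}\big].$$

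By (21), the particles with $z_j\le r_-$ contribute $O(\kappa_-)$. Using (25) and $\tau(r')=\eta\,\tau(\delta)$, we conclude that

$$\sum_{r'<z_j\le\eta\delta}k\,z_j^{-k-1}\ge\kappa_+-C\kappa_-\ge(1-C\eta^{1/4}-o(1))\,\bar\kappa(\delta).$$

Since $\eta$ is arbitrary, this proves (10) and completes the proof of Theorem 2. ∎

## 4. Conclusions

At the marginal exponent, the saddle-point description of [3] cannot be extended to any power-law distance from the free edge. The reason is that the force confining the outer particles is renormalised on every scale between the size of the gas and the outermost gap. In one dimension this force is multiplied by $\Theta^{-1/4}$, and the exponents $3/4$ for the density and $1/2$ for the cost of a wall follow. The same three logarithmic exponents account for the changes of slope at $k=1$ of the three power-law exponents in the table.

Several questions remain open. We have found the order of the outermost gap, but not its constant. Theorem 2 does not describe deviations of $y_{\max}$ of order $a$ or smaller. Its proof relies on the convexity of the energy for ordered particles, so the cost of a wall in higher dimensions needs a different argument.

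## Appendix

### A.1. Proof of Lemma 1

The bound on $\lambda$ uses the averaging argument of Kuijlaars and Saff [15] (see also [6]). Take a fixed unit cube in $A$ and remove the balls of radius $cN^{-1/d}$ around the particles. For small $c$, at least half of the volume remains. The integral of $W$ over what remains is at most $C\Lambda+CN\ln N\le C\Lambda$. By Markov's inequality, $W\le C\Lambda$ on a set of volume at least $1/4$. Hence $\lambda\le C\Lambda$.

Let $W^{(i)}$ and $\lambda_i$ be defined like $W$ and $\lambda$, with particle $i$ removed. Then $W_i=W^{(i)}(y_i)$ and $\lambda_i\le\lambda$. The set $\{y\in A:W^{(i)}(y)\le\lambda_i\}$ has volume at least $N^{-2}$. In a minimiser, $y_i$ minimises $W^{(i)}$ over $A$, so $W_i\le\lambda$.

For $\beta<\infty$, the conditional density of $y_i$ given the other particles is proportional to $e^{-b(W^{(i)}-\lambda_i)}$. The normalising integral is at least $N^{-2}$. Wherever $W^{(i)}>\lambda_i+\Delta$, we have

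$$W^{(i)}(y)-\lambda_i\ge\max\big(\Delta,\ \Lambda(|y|^2/2-C)\big).$$

The integral over this region is therefore at most $Ce^{-b\Delta}$. By a union bound, the configuration fails to be good with probability at most $CN^3e^{-b\Delta}$. Since $d/(d+3/2)>d/(d+2)$, the product $b\Delta$ exceeds a positive power of $N$. ∎

### A.2. Proof of Lemma 2 and of (17)

We use a decomposition of the type introduced by Fefferman and de la Llave [16]. By scaling,

$$|x-y|^{-k}=c_k\int_0^\infty|B(x,u)\cap B(y,u)|\,\frac{du}{u^{k+d+1}},\qquad \frac1{c_k}=\int_0^2\psi(u)\,u^{k-1}du,$$

where $\psi(u)$ is the overlap volume of two unit balls at distance $u$. Since $\int_{\mathbb R^d}\psi(|x|)\,dx=\omega_d^2$, we have $c_k\omega_d^2=d\,\omega_d(1+O(\epsilon))$.

For $n\ge1$ points in a cube of side $s\le1$, Cauchy–Schwarz gives

$$\sum_{i\ne j}|B(y_i,u)\cap B(y_j,u)|\ge\frac{(n\omega_du^d)^2}{(s+2u)^d}-n\omega_du^d.$$

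Integrate over $h'\le u\le s$, where $h'\ge N^{-2/d}$, and use $|\epsilon|\,S(h',s)\le C$. This yields

$$\frac1n\sum_{i\ne j}|y_i-y_j|^{-k}\ge\frac n{s^d}\big[S(h',s)-C\big]-C(h')^{-k}.\tag{A1}$$

In a good configuration the left side is at most $C\Lambda$. Taking $h'=N^{-1/d}$ and $r_0\le s\le1$ gives $n\le CNs^d$, which proves (17).

*Upper bound in (16).* Take $s=r/t$ and $h'=th$ in (A1). Then $S(h',s)=S-O(\ln t)$ and $(h')^{-k}\le C\mu/t$. By (14), the left side of (A1) is at most

$$\sup_Q\Phi_r+\Delta+Cn_Qr^{-k}.$$

The last term is at most $Cn_Q/|Q|$. Hence

$$\frac{n_Q}{|Q|}\,(S-C\ln t)\le\sup_Q(\Phi_r)_++C\mu/t,$$

which gives the upper bound. In particular, $n_Q\le C\mu s^d/t$ for every such cube in $B(p,4r)$.

*Lower bound in (16).* Start from the cube concentric with $Q$ of side $(1-1/t)s$. Remove the balls of radius $h$ around the particles of $Q$, and remove the exceptional set in (14). Call the remaining set $Q'$. Since $n_Qh^d\le Cs^d/t$ and $N^{-2}\le h^d\le s^d/t$, we have $|Q'|\ge(1-C/t)|Q|$.

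Integrate the second inequality in (14) over $Q'$, and group the particles by the cubes of the grid containing $Q$. Only cubes within distance $r$ of $Q$ contribute, and they lie in $B(p,4r)$.

- Each particle of $Q$ contributes at most $S$.
- Each particle of an adjacent cube is at distance between $s/(2t)$ and $Cs$ from every point of $Q'$, so it contributes at most $C\ln t$. There are at most $C\mu s^d/t$ such particles.
- There are $O(m^{d-1})$ cubes in the $m$-th layer around $Q$, for $2\le m\le Ct$. Together these layers add at most $C(\mu/t)\sum_m m^{-1}\le C\mu\,t^{-1}\ln t$ to the integrand.

Therefore

$$|Q'|\inf_Q\Phi_r\le S\,n_Q+C\mu\,|Q|\,t^{-1}\ln t.$$

Since $\Phi_r\le C_0\mu$ on $Q$ and $n_Q\ge0$, the lower bound follows. ∎
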